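# Short proofs for polyhedral abstractions of invertible nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reißig gave an algorithm that computes finite state models of discrete-time systems whose transition maps are $C^1$-diffeomorphisms. His main theorem asserts that the result is a discrete abstraction of prescribed memory span, provided that the input alphabet and the polyhedral quantizer are finite and the operating range cells lie in sets whose attainable sets stay convex over that span. We prove this theorem, with unchanged hypotheses, by following a single trajectory through the algorithm. We also give short proofs of his companion results, which establish the required convexity for intersections of balls of a common radius, under an explicit bound on that radius in terms of derivatives of the dynamics. These proofs need no local-to-global convexity theorem, nonsmooth optimality condition or Hausdorff approximation.

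**Index Terms.** Discrete abstraction, symbolic model, nonlinear system, attainable set, strong convexity.

## I. Introduction

A finite automaton can stand in for a continuous plant in verification and controller design if it reproduces every quantized signal of the plant. Reißig [1] constructs such automata for systems

$$x_{k+1}=G(x_k,u_k),\tag{1}$$

including those obtained by sampling

$$\dot x=F(x,v).\tag{2}$$

His algorithm transports supporting half-spaces along the dynamics and discards a sequence of quantizer cells when a certain polyhedron is empty. The main theorem [1, Th. III.7] states that this procedure is correct when the maps $G(\cdot,u)$ are diffeomorphisms and suitable supersets of the cells have convex attainable sets. The second half of that paper supplies conditions under which the convexity hypothesis holds [1, Ths. IV.3, IV.5, IV.6]. We simplify both halves.

The only proof of the main theorem known to us is the original one. It starts from a description of the quantized behavior by sets of attainable states, due to Moor and Raisch [1, Prop. III.1]. One induction writes these sets as intersections [1, Prop. III.2], and another encloses the intersections in polyhedra [1, Prop. III.5]. A third traces an empty polyhedron back through the branches of the algorithm. We dispense with the sets of attainable states. A genuine signal comes with a trajectory, and that trajectory supplies a point in every polyhedron tested along the signal. From the original proof we keep the differentiation along a segment used in [1, Lemma III.6], which is redone below.

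The convexity results in [1] extend earlier ones for balls [2]. Their proofs describe the boundary of the image by the implicit function theorem and obtain local support from a second order optimality condition for $C^{1,1}$ functions. They then invoke Tietze's theorem and pass to a Hausdorff limit to reach the critical radius. Weber and Reissig [3] later obtained strong convexity in continuous time, again using an optimality condition and a local-to-global theorem. Polyak's convexity principle [4] and its extensions [5], [6] admit non-injective maps, but use separate constants for smoothness and openness. Estimating these separately gives worse radii in general [2, Sec. 4].

Our argument is that the squared distance to the center of each defining ball is convex along the preimage of a segment. This idea has predecessors. It underlies Whitehead's construction of convex neighborhoods [7]. The closest work is that of Zampieri and Gorni [8], who deduce convexity of an image from an auxiliary function that becomes convex under local inverses, and who obtain a test for twice differentiable maps on a single ball. Here we apply it to all defining balls at once, without second derivatives. Corners and the critical radius then need no separate treatment.

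Section II fixes the notation. Section III proves the main theorem, and Section IV, which is independent of it, proves the convexity results. Section V gives an example. The Appendix proves the boundary criterion [1, Prop. IV.1], although our other proofs do not need it. Only elementary calculus and, for (2), differentiable dependence on initial values are taken for granted.

## II. Preliminaries

### A. Basic notation

We write $\mathbb Z_+$ for the non-negative integers and $[a;b]$, $[a;b[$ for intervals of integers. The Euclidean product is $\langle\cdot|\cdot\rangle$, and $\|\cdot\|$ is the Euclidean or operator norm. The transpose of $A$ is $A^*$, and $D_i$ is differentiation in the $i$th argument. Diffeomorphisms are always between open subsets of $\mathbb R^n$. A map is of class $C^{1,1}$ if its derivative is locally Lipschitz.

### B. Behaviors

A *behavior* is a set of signals $w\colon\mathbb Z_+\to W$. For fixed $k$, the words $(w_\tau,\dots,w_{\tau+k})$, $\tau\in\mathbb Z_+$, are the *windows* of $w$. A behavior $B'$ is *$k$-complete* if it consists of exactly those signals whose windows all lie in $B'|_{[0;k]}$, the set of first windows of its members. A *discrete abstraction* of a behavior is a superset of it that is realized by a finite automaton.

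### C. Discrete-time systems

Let $\psi(k,x,u)$ be the state of (1) at time $k$ for initial state $x$ and input signal $u$. We use the following hypothesis from [1].

**(H₁)** The set $X\subseteq\mathbb R^n$ is open, $G\colon X\times U\to X$, and each $G(\cdot,u)$ maps $X$ $C^1$-diffeomorphically onto an open subset of $X$.

Given a covering $C$ of $\mathbb R^n$, the *quantized behavior* $B$ consists of the pairs $(u,\Delta)\in(U\times C)^{\mathbb Z_+}$ for which (1) has a solution with $x_k\in\Delta_k$ for all $k$.

## III. Computation of abstractions

### A. Quantizers and half-spaces

Fix $N\in\mathbb Z_+$ and a set $C'\subseteq C$ of operating range cells. The second hypothesis from [1] is this.

**(H₂)** The sets $U$ and $C$ are finite, and the cells in $C$ are nonempty convex polyhedra. Every $\Delta\in C'$ has a superset $\widehat\Delta\subseteq X$ such that $\psi(k,\widehat\Delta,u)$ is convex for all $k\in[1;N]$ and all input signals $u$.

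A set $\Sigma\subseteq\mathbb R^n\times\mathbb R^n$ encodes the intersection of half-spaces

$$P(\Sigma)=\{x\in\mathbb R^n\mid \langle v|x-p\rangle\le0\text{ for all }(p,v)\in\Sigma\}.$$

Deleting pairs from $\Sigma$ can only enlarge $P(\Sigma)$. A finite set $\Sigma$ is a *supporting polyhedral approximation* of $\Omega$ if $\Omega\subseteq P(\Sigma)$ and $p\in\Omega$ for all $(p,v)\in\Sigma$.

A $C^1$-diffeomorphism $\Phi$ acts on pairs by

$$\Phi^\lozenge(p,v)=\bigl(\Phi(p),(\Phi'(p)^{-1})^*v\bigr).$$

In forming the image of a set, pairs outside the domain are ignored. The chain rule gives $(\Phi\circ\Psi)^\lozenge=\Phi^\lozenge\circ\Psi^\lozenge$.

### B. The algorithm and its correctness

Choose a supporting polyhedral approximation $\Sigma(\widehat\Delta)$ of $\widehat\Delta$ for each $\Delta\in C'$. Given a word $(u_0,\Delta_0),\dots,(u_k,\Delta_k)$ with $k\le N$, write $G_j=G(\cdot,u_j)$. Put $\Sigma_j=\Sigma(\widehat\Delta_j)$ if $\Delta_j\in C'$, and $\Sigma_j=\emptyset$ otherwise.

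The output $S(u|_{[0;k[},\Delta|_{[0;k]})$ of the algorithm in [1, Fig. 3] is the set $S_k$ determined by $S_0=\Sigma_0$ and the first applicable case of

$$S_{j+1}=\begin{cases}
\emptyset,&\text{if }S_j=\emptyset,\\
\mathbb R^n\times\mathbb R^n,&\text{if }\Delta_{j+1}\cap P(G_j^\lozenge(S_j))=\emptyset,\\
\emptyset,&\text{if }\Delta_{j+1}\notin C',\\
\Sigma_{j+1}\cup G_j^\lozenge(S_j),&\text{otherwise.}
\end{cases}\tag{3}$$

Call the word *accepted* if $P(S_k)\ne\emptyset$. Let $B_k$ be the set of signals in $(U\times C)^{\mathbb Z_+}$ all of whose windows of length $k+1$ are accepted.

**III.1 Theorem** ([1, Th. III.7]). *Assume (H₁) and (H₂). For every choice of the supporting polyhedral approximations and every $k\in[0;N]$, the set $B_k$ is a $k$-complete discrete abstraction of $B$.*

*Proof.* Since $B_k$ is shift invariant, the windows of its members lie in $B_k|_{[0;k]}$. Conversely, all words in $B_k|_{[0;k]}$ are accepted. Hence $B_k$ is $k$-complete. It is realized by the finite automaton that stores the last $k$ symbols (fewer at the start) and refuses any symbol completing an unaccepted window.

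As $B$ is shift invariant too, it remains to show that the first window of any $(u,\Delta)\in B$ is accepted. Take a solution of (1) with $x_j\in\Delta_j$ for all $j$. Collect all pairs that can be transported to time $j$ by setting

$$R_0=\Sigma_0,\qquad R_{j+1}=\Sigma_{j+1}\cup G_j^\lozenge(R_j).$$

We claim that

$$x_j\in P(R_j)\qquad\text{for all }j\in[0;k].\tag{4}$$

Any $(q,w)\in R_j$ equals $\Phi^\lozenge(p,v)$, where $i\le j$, $\Delta_i\in C'$, $(p,v)\in\Sigma(\widehat\Delta_i)$ and $\Phi=G_{j-1}\circ\dots\circ G_i$. If $i=j$, then $\Phi=\mathrm{id}$, and $\langle w|x_j-q\rangle\le0$ because $x_j\in\widehat\Delta_j$.

If $i<j$, the set $\Phi(\widehat\Delta_i)$ is convex and contains $x_j$. On this set, the function $y\mapsto\langle v|\Phi^{-1}(y)\rangle$ is maximal at $q$, where its gradient is $w$. Differentiating along the segment from $q$ to $x_j$ gives $\langle w|x_j-q\rangle\le0$. This proves (4).

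Now $S_j\subseteq R_j$ for all $j\le k$. Indeed, $S_0=R_0$, and if $S_j\subseteq R_j$ with $j<k$, then (4) gives

$$x_{j+1}\in\Delta_{j+1}\cap P(G_j^\lozenge(S_j)).$$

So the second case of (3) does not occur, and each of the others yields a subset of $R_{j+1}$. Consequently $x_k\in P(R_k)\subseteq P(S_k)$. ∎

## IV. Convexity of attainable sets

We turn to conditions that guarantee the convexity required in (H₂). For $r>0$, a set $\Omega$ is *$r$-convex* if

$$\Omega=\{x\in\mathbb R^n\mid \|x-c\|\le r\text{ for all }c\in Z\}\tag{5}$$

for some $Z\subseteq\mathbb R^n$. Such a set is compact unless it equals $\mathbb R^n$.

We measure the nonlinearity of a $C^1$-diffeomorphism $\Phi$ by

$$\kappa_\Phi(x)=\limsup_{h\to0}\frac{\|\Phi'(x)^{-1}\Phi'(x+h)-\mathrm{id}\|}{\|h\|}\in[0,\infty].$$

We also use a familiar monotonicity test.

**(M)** A continuous function $f\colon[0,1]\to\mathbb R$ is nondecreasing if
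$$D_+f(t):=\liminf_{\delta\downarrow0}\frac{f(t+\delta)-f(t)}{\delta}\ge0\qquad\text{for all }t\in[0,1[.$$

To see this, note that for $\varepsilon>0$ the maximum of $f(t)+\varepsilon t$ over a closed subinterval can be attained only at its right end point, and let $\varepsilon\to0$.

### A. Diffeomorphic images of strongly convex sets

**IV.1 Proposition.** *Let $\Omega\ne\mathbb R^n$ be an $r$-convex subset of the domain of a $C^1$-diffeomorphism $\Phi$. If $\kappa_\Phi\le1/r$ on $\operatorname{int}\Omega$, then $\Phi(\Omega)$ is convex.*

*Proof.* Represent $\Omega$ as in (5). First consider a segment contained in $\Phi(\operatorname{int}\Omega)$, with end points $a,b$, and put $\gamma(t)=\Phi^{-1}(a+t(b-a))$. Since $\Phi'(\gamma(t))\gamma'(t)$ is constant,

$$\gamma'(t)-\gamma'(t+\delta)=\bigl(\Phi'(\gamma(t))^{-1}\Phi'(\gamma(t+\delta))-\mathrm{id}\bigr)\gamma'(t+\delta).$$

Hence $\limsup_{\delta\downarrow0}\|\gamma'(t+\delta)-\gamma'(t)\|/\delta\le\|\gamma'(t)\|^2/r$. For every $c\in Z$, the product rule for difference quotients now gives

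$$D_+\langle\gamma-c|\gamma'\rangle\ge\|\gamma'\|^2\bigl(1-\|\gamma-c\|/r\bigr)\ge0.$$

By (M), the function $\|\gamma-c\|^2$ is convex, so it is largest at an end point.

Next take two distinct points $m\pm e$ of $\Omega$. For $s\in[0,1]$, let $I_s$ be the segment joining $\Phi(m-se)$ and $\Phi(m+se)$, and put

$$\Omega_s=\{x\mid \|x-c\|^2\le r^2-(1-s^2)\|e\|^2\text{ for all }c\in Z\}.$$

These compact sets increase with $s$. They satisfy $\Omega_1=\Omega$ and $\Omega_s\subseteq\operatorname{int}\Omega$ for $s<1$. Moreover, $m\pm se\in\Omega_s$, because

$$\|m\pm se-c\|^2=\tfrac{1\pm s}2\|m+e-c\|^2+\tfrac{1\mp s}2\|m-e-c\|^2-(1-s^2)\|e\|^2.\tag{6}$$

The set $E=\{s\in[0,1]\mid I_s\subseteq\Phi(\operatorname{int}\Omega)\}$ contains $0$ and is open in $[0,1]$. Let $\sigma=\sup E$. For $s\in E$, the first paragraph shows that $I_s\subseteq\Phi(\Omega_s)\subseteq\Phi(\Omega_\sigma)$. The last set is compact, so $I_\sigma\subseteq\Phi(\Omega_\sigma)$.

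If $\sigma<1$, this gives $\sigma\in E$, contradicting openness. Thus $\sigma=1$ and $I_1\subseteq\Phi(\Omega)$. ∎

Continuation along a family of segments is a standard device; see, e.g., the proof of [9, Prop. 2.4]. It remains to bound $\kappa$ for solution maps. The estimates below are rearrangements of those in [1], [2].

### B. Attainable sets of discrete-time systems

**IV.2 Theorem** ([1, Th. IV.3]). *Assume (H₁), let $N\ge1$, and let $\Omega\subseteq X$ be $r$-convex with $\Omega\ne\mathbb R^n$. Suppose that $L_1,L_2\in\mathbb R$ satisfy*

$$\|D_1G(x,w)\|^2\,\|D_1G(x,w)^{-1}\|\le L_1,\qquad \kappa_{G(\cdot,w)}(x)\le L_2$$

*for all $w\in U$ and $x\in\psi([0;N[,\Omega,U^{\mathbb Z_+})$, and that*

$$rL_2\sum_{\tau=0}^{N-1}L_1^\tau\le1.$$

*Then $\psi(k,\Omega,u)$ is convex for every $k\in[0;N]$ and every input signal $u$.*

The bound involving $L_1$ is written in [1] in terms of the extreme singular values of $D_1G$, which is the same condition. The additional $C^{1,1}$ assumption made there is not used.

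*Proof.* We may assume $\Omega\ne\emptyset$, so that $L_1,L_2\ge0$. Write $\Phi_k=\psi(k,\cdot,u)$, fix $x\in\Omega$ and $k<N$, and put

$$A_h=\Phi_k'(x+h),\qquad J_h=D_1G(\Phi_k(x+h),u_k).$$

Then $\Phi_{k+1}'(x+h)=J_hA_h$, and

$$(J_0A_0)^{-1}J_hA_h-\mathrm{id}=(A_0^{-1}A_h-\mathrm{id})+A_0^{-1}(J_0^{-1}J_h-\mathrm{id})A_h.$$

Since $\|\Phi_k(x+h)-\Phi_k(x)\|\le(\|A_0\|+o(1))\|h\|$, it follows that

$$\kappa_{\Phi_{k+1}}(x)\le\kappa_{\Phi_k}(x)+L_2\|A_0\|^2\|A_0^{-1}\|\le\kappa_{\Phi_k}(x)+L_2L_1^k.$$

The last step uses that $A_0$ is a product of $k$ Jacobians of $G$ and that $A\mapsto\|A\|^2\|A^{-1}\|$ is submultiplicative. As $\kappa_{\Phi_0}=0$, summation gives $\kappa_{\Phi_k}\le1/r$ on $\Omega$ for all $k\le N$. Apply Proposition IV.1. ∎

### C. Attainable sets of sampled systems

Let $\mathcal V$ be a set of piecewise continuous inputs $v\colon[0,\infty[\,\to V\subseteq\mathbb R^m$, for instance the inputs generated by sampling.

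**(H₃)** The set $X\subseteq\mathbb R^n$ is open, and $F\colon X\times V\to\mathbb R^n$ and $D_1F$ are continuous. For all $x\in X$ and $v\in\mathcal V$, the solution $\varphi(\cdot,x,v)$ of (2) starting at $x$ exists on $[0,\infty[$.

Denote by $\mu_+(A)$ and $\mu_-(A)$ the largest and smallest eigenvalues of $(A+A^*)/2$.

**IV.3 Theorem** ([1, Ths. IV.5, IV.6]). *Assume (H₃), let $t>0$, and let $\Omega\subseteq X$ be $r$-convex with $\Omega\ne\mathbb R^n$. Either of the following conditions implies that $\varphi(\tau,\Omega,v)$ is convex for all $\tau\in[0,t]$ and $v\in\mathcal V$.*

*(i) There are $M_1,M_2\in\mathbb R$ with $rM_2\int_0^te^{M_1\rho}d\rho\le1$ such that, for all $(x,w)\in\varphi([0,t],\Omega,\mathcal V)\times V$,*

$$2\mu_+(D_1F(x,w))-\mu_-(D_1F(x,w))\le M_1,$$

$$\limsup_{h\to0}\frac{\|D_1F(x+h,w)-D_1F(x,w)\|}{\|h\|}\le M_2.$$

*(ii) $D_1^2F$ exists and is continuous, and for all $x\in\Omega$, $\tau\in[0,t]$, $v\in\mathcal V$ and $h\in\mathbb R^n$,*

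$$\Bigl\|\int_0^\tau D_2\varphi(\rho,x,v)^{-1}D_1^2F(\varphi(\rho,x,v),v(\rho))\bigl(D_2\varphi(\rho,x,v)h\bigr)^2d\rho\Bigr\|\le\frac{\|h\|^2}r.$$

*Here the square means that the vector is inserted in both arguments of $D_1^2F$.*

*Proof.* Fix $\tau$, $v$ and $x\in\operatorname{int}\Omega$. The map $\Phi=\varphi(\tau,\cdot,v)$ is a $C^1$-diffeomorphism, so by Proposition IV.1 it suffices to show $\kappa_\Phi(x)\le1/r$. Put

$$A_h(\rho)=D_2\varphi(\rho,x+h,v),\qquad J_h(\rho)=D_1F(\varphi(\rho,x+h,v),v(\rho)).$$

Then $\dot A_h=J_hA_h$, $A_h(0)=\mathrm{id}$, and $A_h\to A_0$ uniformly on $[0,t]$ as $h\to0$. Differentiating $A_0^{-1}A_h$ and integrating gives

$$\Phi'(x)^{-1}\Phi'(x+h)-\mathrm{id}=\int_0^\tau A_0^{-1}(J_h-J_0)A_h\,d\rho.\tag{7}$$

Assume (i). For small $h$ and any $\rho\in[0,t]$, the curve $\theta\mapsto\varphi(\rho,x+\theta h,v)$, $\theta\in[0,1]$, stays in $\varphi(\rho,\Omega,v)$. Its speed is at most $\ell=\|h\|\max_\theta\|A_{\theta h}(\rho)\|$. Applying (M) to $\theta\mapsto M_2\ell\theta-\|J_{\theta h}(\rho)-J_0(\rho)\|$ yields $\|J_h(\rho)-J_0(\rho)\|\le M_2\ell$. Hence (7) implies

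$$\kappa_\Phi(x)\le M_2\int_0^\tau\|A_0\|^2\|A_0^{-1}\|\,d\rho.$$

Solutions of $\dot y=J_0y$ satisfy $\mu_-(J_0)\|y\|^2\le\langle y|\dot y\rangle\le\mu_+(J_0)\|y\|^2$. Integration gives Ważewski's inequalities

$$\|A_0(\rho)\|\le\exp\int_0^\rho\mu_+(J_0),\qquad \|A_0(\rho)^{-1}\|\le\exp\Bigl(-\int_0^\rho\mu_-(J_0)\Bigr).$$

Thus $\|A_0(\rho)\|^2\|A_0(\rho)^{-1}\|\le e^{M_1\rho}$, and $\kappa_\Phi(x)\le1/r$.

Assume (ii). The right hand side of (7) is then $\beta(h,\cdot)+o(\|h\|)$, where $\beta$ is the symmetric bilinear map for which $\beta(h,h)$ is the integral in (ii). For unit vectors $h,\xi$, polarization gives

$$\|\beta(h,\xi)\|\le\frac{\|h+\xi\|^2+\|h-\xi\|^2}{4r}=\frac1r.$$

Again $\kappa_\Phi(x)\le1/r$. ∎

## V. Example

The shear $\Phi(x_1,x_2)=(x_1+x_2^2/2,\,x_2)$ satisfies

$$\Phi'(x)^{-1}\Phi'(x+h)-\mathrm{id}=\begin{pmatrix}0&h_2\\0&0\end{pmatrix},$$

so $\kappa_\Phi=1$. By Proposition IV.1, it maps every intersection of closed unit discs onto a convex set.

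The image of the disc of radius $r>1$ about the origin is not convex. It is bounded on the right by the graph of $y\mapsto(r^2-y^2)^{1/2}+y^2/2$, whose second derivative at $0$ is $1-1/r>0$. The constant in Proposition IV.1 is therefore optimal. For a corresponding fact about flows, see [2, Cor. 4.4].

## VI. Conclusions

Under (H₁) and (H₂), correctness of the abstraction algorithm follows from the two relations $x_j\in P(R_j)$ and $S_j\subseteq R_j$ along one trajectory. The convexity conditions of [1] follow, with the same constants and including the case of equality, from one differential inequality for squared distances. The construction of admissible quantizers in [1, Th. IV.4] is an application of Theorem IV.2 and has not been repeated here.

## Appendix

The following criterion, on which Section IV of [1] is built, imposes conditions only at boundary points and in tangential directions. The segments $I_s$ give a direct proof of it as well. A *normal* to $\Omega$ at $x$ is a vector $v$ with $\langle v|y-x\rangle\le0$ for all $y\in\Omega$.

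**A.1 Proposition** ([1, Prop. IV.1]). *Let $\Omega\ne\mathbb R^n$ be an $r$-convex subset of the domain of a $C^{1,1}$-diffeomorphism $\Phi$. Suppose that at every $x\in\partial\Omega$ some unit normal $v$ satisfies*

$$\limsup_{t\downarrow0}\frac{\langle v|\Phi'(x)^{-1}(\Phi'(x+t\xi)-\Phi'(x))\xi\rangle}{t}<\frac{\|\xi\|^2}r\tag{8}$$

*for all nonzero $\xi\perp v$. Then $\Phi(\Omega)$ is convex.*

*Proof.* We first derive the known supporting ball inequality (cf. [9, Prop. 3.3]): for a unit normal $v$ at $x\in\partial\Omega$,

$$\|x-y\|^2\le2r\langle v|x-y\rangle\qquad\text{for all }y\in\Omega.\tag{9}$$

Write $x=m+e$ and $y=m-e$, and put $d=(1-s^2)\|e\|^2/(2r)$ for $s\in[0,1[$. By (6), $\|m+se-c\|\le r-d$ for all $c\in Z$, so $m+se+dv\in\Omega$. Normality gives $d\le(1-s)\langle v|e\rangle$. Divide by $1-s$ and let $s\to1$ to obtain (9).

Now take any distinct $m\pm e\in\Omega$, and define $I_s$, $E$ and $\sigma$ as in the proof of Proposition IV.1. Compactness gives $I_\sigma\subseteq\Phi(\Omega)$, so it suffices to exclude $\sigma<1$. In that case $\sigma\notin E$, while the end points of $I_\sigma$ lie in $\Phi(\operatorname{int}\Omega)$. Hence some point strictly between them equals $\Phi(x)$ with $x\in\partial\Omega$.

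Thus there is $\xi\ne0$ such that

$$\gamma(t)=\Phi^{-1}(\Phi(x)+t\Phi'(x)\xi)=x+t\xi+o(t)$$

lies in $\Omega$ for all small $|t|$. Let $v$ be the normal at $x$ from the hypothesis. Since $\langle v|\gamma(t)\rangle$ is maximal at $t=0$, we have $\xi\perp v$. Put

$$f(z)=\langle v|\Phi'(x)^{-1}(\Phi(z)-\Phi(x))-(z-x)\rangle.$$

By (9),

$$f(\gamma(t))=\langle v|x-\gamma(t)\rangle\ge\frac{t^2\|\xi\|^2}{2r}+o(t^2).$$

Since $f'(z)=O(\|z-x\|)$, we also have $f(\gamma(t))=f(x+t\xi)+o(t^2)$. But $f(x)=0$, and the numerator in (8) is the derivative of $t\mapsto f(x+t\xi)$. Integration gives $f(x+t\xi)\le bt^2/2$ for some $b<\|\xi\|^2/r$ and all small $t>0$, a contradiction. ∎

## References

Result numbers refer to the arXiv versions where these are listed.

[1] G. Reißig, "Computing abstractions of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 56, 2011. arXiv:0910.2187.

[2] G. Reißig, "Convexity of reachable sets of nonlinear ordinary differential equations," *Autom. Remote Control*, vol. 68, no. 9, pp. 1527–1543, 2007. arXiv:1211.6080.

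[3] A. Weber and G. Reissig, "Classical and strong convexity of sublevel sets and application to attainable sets of nonlinear systems," *SIAM J. Control Optim.*, 2014. arXiv:1311.4989.

[4] B. T. Polyak, "Convexity of nonlinear image of a small ball with applications to optimization," *Set-Valued Anal.*, vol. 9, pp. 159–168, 2001.

[5] A. Uderzo, "An extension of the Polyak convexity principle with application to nonconvex optimization," arXiv:1710.03625, 2017.

[6] G. E. Ivanov, "Nonlinear images of sets. I: Strong and weak convexity," *J. Convex Anal.*, vol. 27, no. 1, pp. 361–380, 2020.

[7] J. H. C. Whitehead, "Convex regions in the geometry of paths," *Quart. J. Math. Oxford*, vol. 3, pp. 33–42, 1932.

[8] G. Zampieri and G. Gorni, "Local homeo- and diffeomorphisms: invertibility and convex image," *Bull. Austral. Math. Soc.*, vol. 49, pp. 377–398, 1994.

[9] A. Weber and G. Reißig, "Local characterization of strongly convex sets," *J. Math. Anal. Appl.*, vol. 400, no. 2, pp. 743–750, 2013. arXiv:1207.4347.
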